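\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Real}{Re}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for Parameter Learning
Under Partial Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Cao,
Wang, Guay, Wang, Duan, and Polycarpou on learning a constant parameter under
Partial Persistent Excitation (PPE). For a bounded regressor and bounded
noise, the theorem says that their online estimate approaches the least
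squares solution at an exponential rate that can be assigned freely. The proof
substitutes the projected least squares solution into a linear equation
satisfied by the algorithm, and factors the residual. It uses no reduced
coordinates, eigenvalue perturbation, or Lyapunov function. Without noise, the
error in the excited subspace is $O(\e^{-\beta t}+(1+t)\e^{-\gamma t})$, where
$\beta$ is the forgetting factor and $\gamma$ is the gain of the subspace
filter. This bound is sharp. It gives the original rate $\beta/2$ when
$\gamma>\beta/2$, a condition that the original proof also uses and that
cannot be removed. The distributed theorem, for strongly connected graphs
under complementary PPE, is proved as well, with the gain conditions that its
noise-free rate requires.
\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{east} squares with exponential forgetting is a basic tool of
system identification and adaptive control \cite{Ioannou,Slotine}. Its
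classical analysis assumes persistent excitation (PE). When some directions of
the parameter space are never excited, the gain matrix grows without bound in
those directions \cite{Goel}, and only a part of the parameter can be learned.

Several studies have addressed the estimation of that part. Recursive least
squares with incomplete excitation was analyzed in \cite{Bittanti}. The
authors in \cite{Marino,Tomei} described the missing excitation by the kernel
of a Gram matrix, and the authors in \cite{Uzeda} obtained robustness by
confining leakage to the non-PE subspace. The excited subspace can be
recovered online from a filter that goes back to \cite{Kreisselmeier}; a
recent account is given in \cite[Sec.~4.3]{Ghadieh}. In networks, consensus
restricted to the directions that a node cannot determine by itself has been
used for linear equations \cite{Mou,Shi} and for distributed observers
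\cite{Kim}.

The closest work is that of Cao \emph{et al.} \cite{Cao}, to whom all the
algorithms below are due. Its main result, \cite[Thm.~2]{Cao}, states that
under \emph{Partial Persistent Excitation (PPE)} a recursive estimator tracks
the least squares solution exponentially fast, although the excited subspace
is unknown. This result rests on a subspace estimation theorem
\cite[Thm.~1]{Cao} and leads to a distributed theorem \cite[Thm.~3]{Cao}. The
only proof known to us is the original one. It solves the least squares
problem in reduced coordinates and enlarges the reduced Hessian to a full-size
matrix. It then shows that an online approximation of this matrix is
invertible, by continuity of polynomial roots and full-rank factorizations,
and compares the two inverses. A separate Lyapunov analysis treats the
noise-free case.

Relative to \cite{Cao}, the contributions are the following.
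\begin{enumerate}
\item The main theorem is deduced from the normal equation and one residual
identity, \eqref{residual}. The reduced Hessian, its enlargement, the
comparison of inverses, and the Lyapunov analysis are no longer needed.
Invertibility follows from a convex combination of two positive scalars.
\item The subspace theorem is reduced to the observation that the filter
error, multiplied by $\e^{\gamma t}$, is eventually affine in $t$.
\item The distributed theorem is obtained by inspecting a node of largest
norm. This replaces the Perron weights, the cited graph lemma, and the
Lyapunov inequality.
\end{enumerate}
Only elementary linear algebra and basic facts on differential equations are
assumed. The steps retained from \cite{Cao} are proved again in full, and are
identified in Remark~\ref{credit}.

One qualification concerns the original statements. Their noise-free rates are
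printed with no explicit restriction on the gains. The proof of
\cite[Thm.~2]{Cao}, however, takes $\gamma>\beta/2$ in its last line, and the
proof of \cite[Thm.~3]{Cao} also relies on large gains. For arbitrary gains,
both noise-free claims are false, as Section~\ref{examples} shows. The bounds
proved here hold for all positive gains. They imply the original rates under
these gain restrictions, and double the exponents for larger gains.

Section~\ref{prelim} fixes the setting and states two lemmas.
Sections~\ref{single} and \ref{network} state the results for one estimator
and for a network. Section~\ref{examples} contains two examples,
Section~\ref{conclusion} concludes, and Section~\ref{appendix} contains the
proofs. The main theorem uses only Sections~\ref{pfL1}--\ref{pfT2}.

\subsection*{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix
norm, and $w^{\mathsf H}$ is the conjugate transpose of $w$. Inequalities
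between symmetric matrices refer to the semidefinite order. The operators
$\col$ and $\diag$ stack blocks vertically and diagonally. The relation
$f=O(g)$ means that $\|f(t)\|\le Cg(t)$ for all $t\ge0$, where $C$ may depend
on the data and the gains but not on $t$.

\section{Preliminaries}\label{prelim}
\subsection{Problem Formulation}
The data obey the regression model
\begin{equation}\label{model}
z(t)=\phi^\top(t)\theta+\varepsilon(t),\qquad t\ge0.
\end{equation}
The unknown $\theta\in\mathbb R^n$ is constant. The regressor $\phi$ and the
noise $\varepsilon$ are continuous and bounded.

\begin{defi}[Partial Persistent Excitation \cite{Cao}]
The regressor satisfies PPE, with lack of persistency of order $q$, if
\begin{equation}\label{ppe}
k_a\varPhi\le\int_t^{t+T}\phi(\tau)\phi^\top(\tau)\dd\tau\le k_b\varPhi,
\qquad\forall t\ge0,
\end{equation}
for some $T,k_a,k_b>0$ and some orthogonal projection matrix $\varPhi$ of rank
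$n-q$.
\end{defi}

The PE subspace is $\Img\varPhi$ and the non-PE subspace is $\Ker\varPhi$. Let
the columns of $N_d$ and $N_u$ be orthonormal bases of these subspaces, so
that $\varPhi=N_dN_d^\top=I-N_uN_u^\top$.

Fix $\alpha,\beta>0$ and a prior estimate $\hat\theta_0$, and write
$\alpha_t=\alpha\e^{-\beta t}$. The least squares solution $\theta^*(t)$ is
the minimizer of
\begin{align*}
J(\vartheta)={}&\frac12\int_0^t\e^{-\beta(t-\tau)}
\big(z(\tau)-\vartheta^\top\phi(\tau)\big)^2\dd\tau\\
&+\frac{\alpha_t}{2}\|\vartheta-\hat\theta_0\|^2 .
\end{align*}
In terms of the filters
\begin{subequations}\label{filters}
\begin{align}
\dot Q&=-\beta Q+\phi\phi^\top,& Q(0)&=0,\label{Q}\\
\dot\varphi&=-\beta\varphi+z\phi,&\varphi(0)&=\alpha\hat\theta_0,\label{varphi}
\end{align}
\end{subequations}
the gradient of $J$ is $(Q+\alpha_tI)\vartheta-\varphi$. Since
$Q+\alpha_tI>0$, the minimizer is the unique solution of the normal equation
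\begin{equation}\label{normal}
(Q+\alpha_tI)\theta^*=\varphi .
\end{equation}

\subsection{Directed Communication Graph}
In the distributed problem, each node $i\in\{1,\dots,N\}$ has data
$z_i=\phi_i^\top\theta+\varepsilon_i$ satisfying the assumptions above,
including \eqref{ppe}. Its quantities carry the index $i$, as in $\varPhi_i$,
$q_i$, $N_{id}$, $N_{iu}$, $\beta_i$, and $\theta_i^*$. The
\emph{complementary PPE condition} is $\sum_i\varPhi_i>0$.

Let $a_{ij}>0$ if an edge leads from node $j$ to node $i\ne j$, and let
$a_{ij}=0$ otherwise. The graph is strongly connected if every node can be
reached from every other along directed edges. Let $\mathcal L$ be its
Laplacian and $L=\mathcal L\otimes I_n$. Thus the $i$th block of
$L\col(w_1,\dots,w_N)$ is $\sum_ja_{ij}(w_i-w_j)$. For gains $\eta_{iu}>0$,
put
\begin{gather*}
N_D=\diag(N_{id}),\qquad N_U=\diag(N_{iu}),\\
H_U=\diag(\eta_{iu}I_{q_i}),\qquad K=H_UN_U^\top LN_U .
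\end{gather*}
Let $\lambda$ be the smallest real part of an eigenvalue of $K$, with
$\lambda=\infty$ if every $q_i$ is zero.

\subsection{Supporting Lemmas}
\begin{lemma}\label{L1}
Under PPE, $\varPhi\phi=\phi$, the matrix $Q$ is bounded, and
$Q=\varPhi Q=Q\varPhi$. Furthermore, $\Ker Q(t)=\Ker\varPhi$ for $t\ge T$, and
\begin{equation}\label{mu}
Q(t)+\alpha_tI\ge\mu\varPhi,\qquad\forall t\ge0,
\end{equation}
where $\mu=\e^{-\beta T}\min\{k_a,\alpha\}$.
\end{lemma}

\begin{lemma}\label{L2}
If the graph is strongly connected and $\sum_i\varPhi_i>0$, then
$\lambda\ge c\min_i\eta_{iu}$ for some $c>0$ that does not depend on the
gains.
\end{lemma}

These lemmas are proved in Sections~\ref{pfL1} and \ref{pfL2}.

\section{Parameter Learning Under Partial Persistent Excitation}\label{single}
\subsection{Estimate the PE Subspace}
Fix $\gamma,\delta>0$. For $k\delta\le t<(k+1)\delta$, $k=0,1,\dots$, let
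$\varPi(t)$ be the orthogonal projection onto $\Ker Q(k\delta)$. This matrix
is written $\bar N_u\bar N_u^\top$ in \cite{Cao}. The estimate $P$ of
$\varPhi$ is defined by $P(0)=0$ and
\begin{equation}\label{P}
\dot P=\gamma(I-P)-\gamma^2\int_0^t\e^{-\gamma(t-\tau)}\varPi(\tau)\dd\tau .
\end{equation}

\begin{thm}\label{T1}
Under PPE, $P$ is symmetric and continuously differentiable, $0\le P\le I$,
and
\[
P(t)-\varPhi=O\big((1+t)\e^{-\gamma t}\big).
\]
\end{thm}
The proof is given in Section~\ref{pfT1}.

\subsection{Parameter Learning Algorithm}
For a gain $\kappa>0$, the algorithm of \cite{Cao} is
\begin{subequations}\label{alg}
\begin{align}
\dot{\hat\theta}_d&=-\varOmega\big(R\hat\theta_d-zP\phi-\dot P\varphi\big),
\label{thetad}\\
\dot\varOmega&=\beta\varOmega-\varOmega R\varOmega,\label{omega}\\
R&=P\phi\phi^\top P+\kappa\beta(I-P)\nonumber\\
&\quad+\dot PQP+PQ\dot P+(\alpha_t-\kappa)\dot P,\label{R}\\
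\hat\theta&=\hat\theta_d+(I-P)\hat\theta_0,\label{thetahat}
\end{align}
\end{subequations}
with $\hat\theta_d(0)=0$ and $\varOmega(0)=\kappa^{-1}I$. The main theorem is
the following.

\begin{thm}\label{T2}
Assume PPE, and let $\alpha,\beta,\gamma,\delta,\kappa$ be any positive reals.
Then \eqref{alg} has a unique solution on $[0,\infty)$, the signals
$\varOmega$ and $\theta^*$ are bounded, and
\begin{equation}\label{track}
\|\hat\theta_d-\varPhi\theta^*\|+\|\hat\theta-\theta^*\|
=O\big(\|P-\varPhi\|\big).
\end{equation}
Consequently, for each $\rho_b\in(0,\gamma)$ there is $\rho_a>0$ with
\[
\|\hat\theta(t)-\theta^*(t)\|\le\rho_a\e^{-\rho_bt},
\]
so that any prescribed rate is reached by increasing $\gamma$. If
$\varepsilon\equiv0$, then
\begin{equation}\label{free}
N_d^\top\big(\hat\theta(t)-\theta\big)
=O\big(\e^{-\beta t}+(1+t)\e^{-\gamma t}\big).
\end{equation}
This error is $O(\e^{-\beta t/2})$ when $\gamma>\beta/2$, and
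$O(\e^{-\beta t})$ when $\gamma>\beta$.
\end{thm}
The proof is given in Section~\ref{pfT2}.

\begin{rem}\label{credit}
The facts in Lemma~\ref{L1}, relation \eqref{unexcited}, the matrix $M$ in
\eqref{M}, and the identities \eqref{invariant} appear in \cite{Cao}, where
$M$ is called $\hat\varPsi_\kappa$. The noise-free form of \eqref{lserror} is
a classical least squares identity; see \cite{Slotine} and
\cite[eq.~(10)]{Ortega}. The simplification lies in keeping the normal
equation in $\mathbb R^n$, bounding $M$ from below directly, and using
\eqref{residual}. The inverse of $Q+\alpha_tI$ is unbounded when $q>0$, but
the residual involves only the bounded vector $\theta^*$. No substitute for
that inverse has to be constructed.
\end{rem}

\section{Distributed Parameter Learning Under Complementary Partial
Excitation}\label{network}
Each node runs \eqref{filters}, \eqref{P}, and \eqref{thetad}--\eqref{R} with
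its own data and gains, which produces $P_i$ and $\hat\theta_{id}$. With
$\eta_{id},\eta_{iu}>0$ and $\hat\theta_{iu}(0)=\hat\theta_{i0}$, the protocol
of \cite{Cao} is
\begin{subequations}\label{protocol}
\begin{align}
\dot{\hat\theta}_{iu}&=-\eta_{id}P_i\hat\theta_{iu}
-\eta_{iu}(I-P_i)\sum_ja_{ij}(\hat\theta_i-\hat\theta_j),\\
\hat\theta_i&=P_i\hat\theta_{id}+(I-P_i)\hat\theta_{iu}.
\end{align}
\end{subequations}
The error $\tilde\theta_I=\col(\hat\theta_i-\theta)$ is compared with the
output $\tilde\theta_I^*$ of the reference system
\begin{subequations}\label{reference}
\begin{align}
\tilde\theta_D^*&=N_D^\top\col(\theta_i^*-\theta),\\
\dot{\tilde\theta}_U^*&=-K\tilde\theta_U^*-H_UN_U^\top LN_D\tilde\theta_D^*,
\quad\tilde\theta_U^*(0)=0,\label{refU}\\
\tilde\theta_I^*&=N_D\tilde\theta_D^*+N_U\tilde\theta_U^* .
\end{align}
\end{subequations}
Write $\gamma_0=\min_i\gamma_i$ and $\beta_0=\min_i\beta_i$.

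\begin{thm}\label{T3}
Let every $\phi_i$ satisfy PPE, let $\sum_i\varPhi_i>0$, and let the graph be
strongly connected. Then $\tilde\theta_I^*$ is bounded, and
\[
\tilde\theta_I-\tilde\theta_I^*=O(\e^{-\rho t}),
\qquad 0<\rho<\min\{\gamma_0,\lambda\}.
\]
Any prescribed rate is reached by increasing the gains $\gamma_i$ and
$\eta_{iu}$. If all $\varepsilon_i\equiv0$, then
\[
\tilde\theta_I=O(\e^{-\rho t}),
\qquad 0<\rho<\min\{\beta_0,\gamma_0,\lambda\}.
\]
This includes every $\rho<\beta_0/2$ when
$\min\{\gamma_0,\lambda\}\ge\beta_0/2$.
\end{thm}
The proof is given in Section~\ref{pfT3}.

\begin{rem}
The stability of $-K$ is known; it is derived in \cite{Cao} from a weighted
Laplacian inequality of the kind used in \cite{Kim}. The device of inspecting
a largest component, used here for Lemma~\ref{L2}, comes from the theory of
diagonally dominant matrices \cite{Taussky,Feingold}. Related maximum-norm
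arguments for projected consensus appear in \cite{Mou,Shi}.
\end{rem}

\section{Examples on the Role of the Gains}\label{examples}
The two noise-free examples below show that the gain conditions cannot be
dropped. They use formulas from the Appendix, but no proof depends on them.

\subsection{Example 1: A Single Estimator}
Take $n=1$, $\phi\equiv1$, $\theta=0$, and $\hat\theta_0=1$. Then $\varPhi=1$
and $\varphi=\alpha_t$, so \eqref{thetahat} and \eqref{invariant} give
\[
\hat\theta-\theta=\alpha_tP/M+(1-P).
\]
Since $P\to1$ and $M\to1/\beta$, the first term is asymptotic to
$\alpha\beta\e^{-\beta t}$. Since $Q(0)=0$, one has $\varPi=1$ on
$[0,\delta)$, and \eqref{Y} yields
\begin{equation}\label{lower}
1-P(t)\ge\gamma^2\delta(t-\delta)\e^{-\gamma t},\qquad t\ge\delta .
\end{equation}
Both terms of \eqref{free} are therefore attained. In particular, the error is
not $O(\e^{-\beta t/2})$ if $\gamma\le\beta/2$.

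\subsection{Example 2: Two Cooperating Estimators}
Take $n=N=2$, $\phi_1\equiv\theta=\col(1,0)$, $\phi_2\equiv\col(0,1)$,
$a_{12}=a_{21}=1$, and zero priors. Give both nodes the same gains, with
$\eta_{id}=\eta_{iu}=\eta$, so that $\lambda=\eta$. Let $p_i$, $x_i$, and
$s_i$ be the leading entries of $P_i$, $\hat\theta_{iu}$, and $\hat\theta_i$.
All local matrices are diagonal. With the scalars $P$, $Q$, $M$ of Example~1,
one has $p_1=P$ and
\[
s_1=P^2Q/M+(1-P)x_1,\qquad s_2=(1-p_2)x_2 .
\]

First, $1-s_1\ge(1-P)(\kappa/M-x_1)$ by \eqref{M}. The states are bounded, so
$\dot x_1+\eta x_1\to0$ and hence $x_1\to0$. By \eqref{lower}, the decay rate
of the error cannot exceed $\gamma$.

Second, the coefficient matrix of $x$ in \eqref{stack} is symmetric and
negative semidefinite here, and $x(0)=0$. Thus $x=O(t)$ uniformly in
$\eta\le1$. It follows that $\dot x_2=\eta(1-x_2)+\eta f$, where
$f=O\big((1+t)^2\e^{-\min\{\beta,\gamma\}t}\big)$ uniformly in $\eta\le1$. For
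all sufficiently small $\eta$,
\[
\e^{\eta t}\big(1-x_2(t)\big)
=1-\eta\int_0^t\e^{\eta\tau}f(\tau)\dd\tau\ge\frac12 .
\]
Since $s_2-x_2=O((1+t)\e^{-\gamma t})$, the decay rate cannot exceed $\lambda$
for such $\eta$.

\section{Conclusion}\label{conclusion}
Under PPE and bounded noise, the distance from the estimate of \cite{Cao} to
the least squares solution is at most a constant times the error of the
subspace filter. One residual identity shows this, and the normal equation
then gives a sharp noise-free rate. The distributed result follows by
replacing the estimated projections with their limits. As in \cite{Cao}, the
analysis assumes that the kernels of the sampled matrices $Q(k\delta)$ are
computed exactly. Numerical rank thresholds are not treated.

\section{Appendix}\label{appendix}
\subsection{Proof of Lemma~\ref{L1}}\label{pfL1}
\begin{proof}
For $v\in\Ker\varPhi$, the upper bound in \eqref{ppe} gives
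$\int_t^{t+T}(v^\top\phi)^2\dd\tau=0$, so $v^\top\phi\equiv0$ by continuity.
Thus $\varPhi\phi=\phi$, and the bounded matrix
\[
Q(t)=\int_0^t\e^{-\beta(t-\tau)}\phi(\tau)\phi^\top(\tau)\dd\tau
\]
satisfies $Q=\varPhi Q=Q\varPhi$. For $t\ge T$, keeping only the interval
$[t-T,t]$ gives $Q\ge\e^{-\beta T}k_a\varPhi$. This proves the equality of
kernels and \eqref{mu} for $t\ge T$. For $t<T$, \eqref{mu} follows from
$\alpha_t\ge\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}\label{pfT1}
\begin{proof}
The forcing term in \eqref{P} is continuous and symmetric, so $P$ is
continuously differentiable and symmetric. Put $Y=\e^{\gamma t}(I-P)$. Then
\eqref{P} reads $\dot Y=\gamma^2\int_0^t\e^{\gamma\tau}\varPi(\tau)\dd\tau$,
whence
\begin{equation}\label{Y}
Y(t)=I+\gamma^2\int_0^t(t-\tau)\e^{\gamma\tau}\varPi(\tau)\dd\tau .
\end{equation}
From $0\le\varPi\le I$ it follows that $0\le Y\le(\e^{\gamma t}-\gamma t)I$,
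and so $0\le P\le I$.

For $t>T+\delta$, Lemma~\ref{L1} gives $\varPi=I-\varPhi$. On this interval,
\[
\e^{\gamma t}(P-\varPhi)=\e^{\gamma t}(I-\varPhi)-Y
\]
has zero second derivative and is therefore affine. Being continuous on
$[0,\infty)$, it is $O(1+t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}\label{pfT2}
\begin{proof}
\textbf{Step 1:} Bound the least squares solution. By \eqref{model},
\eqref{filters}, and \eqref{normal},
\begin{equation}\label{lserror}
(Q+\alpha_tI)(\theta^*-\theta)=\alpha_t(\hat\theta_0-\theta)+\nu,
\end{equation}
where $\nu=\int_0^t\e^{-\beta(t-\tau)}\varepsilon(\tau)\phi(\tau)\dd\tau$ is
bounded and lies in $\Img\varPhi$. Multiplying by $I-\varPhi$ gives
\begin{equation}\label{unexcited}
(I-\varPhi)\theta^*=(I-\varPhi)\hat\theta_0 .
\end{equation}
The inner product of the left side of \eqref{lserror} with
$v=\varPhi(\theta^*-\theta)$ is $v^\top(Q+\alpha_tI)v\ge\mu\|v\|^2$, by
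Lemma~\ref{L1}. Hence
\begin{equation}\label{excited}
\mu\|\varPhi(\theta^*-\theta)\|\le\alpha_t\|\hat\theta_0-\theta\|+\|\nu\| .
\end{equation}
Together, \eqref{unexcited} and \eqref{excited} show that $\theta^*$ is
bounded.

\textbf{Step 2:} Integrate the algorithm. Let
\begin{equation}\label{M}
M=PQP+\alpha_tP+\kappa(I-P).
\end{equation}
Since $0\le P\le I$, one has $M\ge\min\{\alpha_t,\kappa\}I>0$. By \eqref{Q}
and \eqref{R}, $\dot M=R-\beta M$ and $M(0)=\kappa I$. Thus $M^{-1}$ solves
\eqref{omega} on $[0,\infty)$, and it is the only solution because the right
side is locally Lipschitz in $\varOmega$. The linear equation \eqref{thetad}
then has a unique global solution. By \eqref{thetad} and \eqref{varphi},
\[
\frac{\mathrm d}{\mathrm dt}\big(M\hat\theta_d-P\varphi\big)
=-\beta\big(M\hat\theta_d-P\varphi\big),
\]
and the initial value is zero. Therefore
\begin{equation}\label{invariant}
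\varOmega=M^{-1},\qquad M\hat\theta_d=P\varphi .
\end{equation}
Moreover, $P\ge P^2$ and \eqref{mu} give
\[
M\ge\mu P\varPhi P+\kappa(I-P).
\]
By Theorem~\ref{T1}, the right side tends to
$\mu\varPhi+\kappa(I-\varPhi)>0$. The continuous function $\varOmega$ is
therefore bounded.

\textbf{Step 3:} Factor the residual. Put $D=P-\varPhi$. Using
\eqref{invariant}, \eqref{normal}, and $Q=Q\varPhi$,
\begin{align}
M(\hat\theta_d&-\varPhi\theta^*)
=\big[P(Q+\alpha_tI)-M\varPhi\big]\theta^*\nonumber\\
&=\big[(PQ-\kappa I)(I-P)\varPhi+\alpha_tP(I-\varPhi)\big]\theta^*\nonumber\\
&=\big[(\kappa I-PQ)D\varPhi+\alpha_tD(I-\varPhi)\big]\theta^* .
\label{residual}
\end{align}
Since $M^{-1}$, $P$, $Q$, $\alpha_t$, and $\theta^*$ are bounded,
$\hat\theta_d-\varPhi\theta^*=O(\|D\|)$. By \eqref{thetahat} and
\eqref{unexcited},
\[
\hat\theta-\theta^*=(\hat\theta_d-\varPhi\theta^*)-D\hat\theta_0 .
\]
This proves \eqref{track}, and Theorem~\ref{T1} supplies the rate. If
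$\varepsilon\equiv0$, then $\nu=0$, and \eqref{excited} gives
$N_d^\top(\theta^*-\theta)=O(\e^{-\beta t})$. Adding
$N_d^\top(\hat\theta-\theta^*)$ proves \eqref{free}.
\end{proof}

\subsection{Proof of Lemma~\ref{L2}}\label{pfL2}
\begin{proof}
Assume that some $q_i>0$, since otherwise $\lambda=\infty$. Let $S$ be the
compact set of complex vectors $w=\col(w_i)$ with $\varPhi_iw_i=0$ for all $i$
and $\max_i\|w_i\|=1$. Define
\begin{align*}
g_i(w)&=\Real\sum_ja_{ij}w_i^{\mathsf H}(w_i-w_j)\\
&=\frac12\sum_ja_{ij}\big(\|w_i\|^2-\|w_j\|^2+\|w_i-w_j\|^2\big).
\end{align*}
Given $w\in S$, choose $k$ with $\|w_k\|=1$. Not every block equals $w_k$,
because that would give $\sum_j\varPhi_jw_k=0$. By strong connectivity, some
edge leads from a node $j$ with $w_j\ne w_k$ to a node $i$ with $w_i=w_k$. All
terms of $g_i(w)$ are then nonnegative, and one is positive. By compactness,
$c=\min_{w\in S}\max_ig_i(w)>0$.

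Now let $Kv=sv$ with $v\ne0$, scaled so that $w=N_Uv\in S$. Multiplying the
$i$th block equation by $v_i^{\mathsf H}$ gives
$\Real(s)\|w_i\|^2=\eta_{iu}g_i(w)$. For an index with $g_i(w)\ge c$, this
yields $\Real(s)\ge c\,\eta_{iu}$.
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}\label{pfT3}
\begin{proof}
Put $x=\col(\hat\theta_{iu})$, $d=\col(\hat\theta_{id})$,
$\theta_I=\col(\theta,\dots,\theta)$, $P_D=\diag(P_i)$,
$G_d=\diag(\eta_{id}I_n)$, and $G_u=\diag(\eta_{iu}I_n)$. Since $L\theta_I=0$,
the protocol \eqref{protocol} reads
\begin{equation}\label{stack}
\begin{aligned}
\dot x&=-G_dP_Dx-G_u(I-P_D)L\tilde\theta_I,\\
\tilde\theta_I&=P_Dd+(I-P_D)x-\theta_I .
\end{aligned}
\end{equation}
With $r(t)=(1+t)\e^{-\gamma_0t}$, Theorems~\ref{T1} and \ref{T2} give
\begin{equation}\label{limits}
\begin{aligned}
P_D&=N_DN_D^\top+O(r),\\
d&=N_DN_D^\top\col(\theta_i^*)+O(r),
\end{aligned}
\end{equation}
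and show that $d$ and $\tilde\theta_D^*$ are bounded.

\textbf{Step 1:} Bound $x$. By \eqref{stack} and \eqref{limits},
$\dot x=(A+B(t))x+u(t)$, where $B$ and $u$ are continuous, $B\to0$, and $u$ is
bounded. In the orthonormal basis $[N_D\ N_U]$, the constant matrix $A$ equals
$-\diag(N_D^\top G_dN_D,K)$, which is Hurwitz by Lemma~\ref{L2}. Choose
$m,\sigma>0$ with $\|\e^{At}\|\le m\e^{-\sigma t}$, and $t_1$ with
$m\|B(t)\|\le\sigma/2$ for $t\ge t_1$. By variation of constants,
$X(t)=\max_{[t_1,t]}\|x\|$ satisfies
\[
X(t)\le m\|x(t_1)\|+\frac12X(t)+\frac m\sigma\sup\|u\| .
\]
Hence $x$ is bounded.

\textbf{Step 2:} Subtract the reference system. Let
$y=N_U^\top(x-\theta_I)$. All signals in \eqref{stack} are bounded, so
inserting \eqref{limits} introduces only $O(r)$ errors. Since
$N_U^\top G_dN_D=0$ and $N_U^\top G_u=H_UN_U^\top$, the result is
\begin{align*}
\tilde\theta_I&=N_D\tilde\theta_D^*+N_Uy+O(r),\\
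\dot y&=-Ky-H_UN_U^\top LN_D\tilde\theta_D^*+O(r).
\end{align*}
By \eqref{reference}, the difference $\zeta=y-\tilde\theta_U^*$ satisfies
\[
\dot\zeta=-K\zeta+O(r),\qquad
\tilde\theta_I-\tilde\theta_I^*=N_U\zeta+O(r).
\]
For $0<\rho<\rho'<\min\{\gamma_0,\lambda\}$, one has
$\e^{-Kt}=O(\e^{-\rho't})$ and $r=O(\e^{-\rho t})$. Variation of constants
gives $\zeta=O(\e^{-\rho t})$, which proves the tracking bound. By
Lemma~\ref{L2}, $\min\{\gamma_0,\lambda\}$ tends to infinity as all
$\gamma_i$ and $\eta_{iu}$ do.

Finally, \eqref{refU} is a stable system with the bounded input
$\tilde\theta_D^*$, so $\tilde\theta_I^*$ is bounded. Without noise,
\eqref{excited} gives $\tilde\theta_D^*=O(\e^{-\beta_0t})$. The same
convolution estimate then gives $\tilde\theta_I^*=O(\e^{-\rho t})$ for
$0<\rho<\min\{\beta_0,\lambda\}$. Combined with the tracking bound, this
proves the last assertion.
\end{proof}

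\begin{thebibliography}{99}
\bibitem{Ioannou} P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}.
Dover, 2012.
\bibitem{Slotine} J.-J.~E. Slotine and W.~Li, \emph{Applied Nonlinear
Control}. Prentice Hall, 1991.
\bibitem{Goel} A.~Goel, A.~L. Bruce, and D.~S. Bernstein, ``Recursive least
squares with variable-direction forgetting: Compensating for the loss of
persistency,'' arXiv:2003.03523, 2020.
\bibitem{Bittanti} S.~Bittanti, P.~Bolzern, and M.~Campi, ``Recursive
least-squares identification algorithms with incomplete excitation:
Convergence analysis and application to adaptive control,'' \emph{IEEE Trans.
Autom. Control}, vol.~35, 1990.
\bibitem{Marino} R.~Marino and P.~Tomei, ``On exponentially convergent
parameter estimation with lack of persistency of excitation,'' \emph{Syst.
Control Lett.}, vol.~159, 2022.
\bibitem{Tomei} P.~Tomei and R.~Marino, ``An enhanced feedback adaptive
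observer for nonlinear systems with lack of persistency of excitation,''
\emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{Uzeda} E.~Mejia Uzeda and M.~E. Broucke, ``Robust parameter
adaptation and the $\mu$-modification,'' \emph{Syst. Control Lett.},
vol.~171, 2023.
\bibitem{Kreisselmeier} G.~Kreisselmeier, ``Adaptive observers with
exponential rate of convergence,'' \emph{IEEE Trans. Autom. Control},
vol.~22, 1977.
\bibitem{Ghadieh} F.~J. Ghadieh and M.~E. Broucke, ``Continuous time
identification of linear systems: Extended version,'' arXiv:2606.10963, 2026.
\bibitem{Mou} S.~Mou, J.~Liu, and A.~S. Morse, ``A distributed algorithm for
solving a linear algebraic equation,'' arXiv:1503.00808, 2015.
\bibitem{Shi} G.~Shi, B.~D.~O. Anderson, and U.~Helmke, ``Network flows that
solve linear equations,'' arXiv:1510.05176, 2015.
\bibitem{Kim} T.~Kim, C.~Lee, and H.~Shim, ``Completely decentralized design
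of distributed observer for linear systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~65, 2020.
\bibitem{Cao} G.~Cao, S.~Wang, M.~Guay, J.~Wang, Z.~Duan, and M.~M.
Polycarpou, ``Partial excitation in parameter learning,'' arXiv:2503.02235,
2025.
\bibitem{Ortega} R.~Ortega, J.~G. Romero, and S.~Aranovskiy, ``A new least
squares parameter estimator for nonlinear regression equations with relaxed
excitation conditions and forgetting factor,'' arXiv:2205.00099, 2022.
\bibitem{Taussky} O.~Taussky, ``A recurring theorem on determinants,''
\emph{Amer. Math. Monthly}, vol.~56, pp.~672--676, 1949.
\bibitem{Feingold} D.~G. Feingold and R.~S. Varga, ``Block diagonally dominant
matrices and generalizations of the Gerschgorin circle theorem,''
\emph{Pacific J. Math.}, vol.~12, pp.~1241--1250, 1962.
\end{thebibliography}
\end{document}
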